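# Worst-Case and Typical Accuracy of a Fast Sketch for Computing an Approximate Null Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trailing right singular vectors of a tall $m\times n$ matrix $A$ can be approximated by those of a sketch $SA$. Park and Nakatsukasa bounded the resulting canonical angles by the distortion of the sketch divided by a relative gap. We improve their theorem in two ways. First, whenever the distortion is smaller than the gap, we find the exact worst-case error in every unitarily invariant norm. Second, for a fast sketch with $2n$ rows and real $A$, we determine the largest angle up to constant factors as an explicit function of the singular values. This error can be smaller than the worst case by a factor of order $\sqrt n$, and it can tend to zero for relative gaps just above $n^{-1/2}$. The algorithm costs $O(mn\log m+n^3\log^3n)$ operations. Its analysis couples the fast sketch to a Gaussian one with spectral-norm error $O(n^{-1/2})$ on the range of $A$.

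**Keywords:** null space, sketching, multiplicative perturbation, canonical angles, Gaussian coupling

**MSC Classification:** 65F55, 15A42, 60B20, 68W20

## 1 Introduction

Total least squares and rational approximation both require the $k$ trailing right singular vectors of a tall matrix $A=U\Sigma V^*$ of size $m\times n$. An SVD delivers them in $O(mn^2)$ operations. The cheaper sketch-and-solve method [10, 17] returns those of $SA$ instead, where $S$ is a random $s\times m$ matrix with $s\ll m$.

Let $V_2$ and $\tilde V_2$ hold the exact and the sketched vectors, and let $SU=QR$ be a thin QR factorization with $R$ invertible. Suppose that the leading $n-k$ singular values of one of $A$ and $SA$ are at least $\beta$, and the trailing $k$ singular values of the other are at most $\alpha<\beta$. The main theorem of Park and Nakatsukasa [17, Theorem 3.1] states that in every unitarily invariant norm
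$$
\|\sin\Theta(V_2,\tilde V_2)\|\le\frac{\|R-R^{-*}\|}{\chi(\alpha^2,\beta^2)},\qquad \chi(a,b)=\frac{|a-b|}{\sqrt{ab}}.\tag{1}
$$
For Gaussian and subsampled randomized Fourier (SRFT) sketches, they deduce that the numerator is at most $2.1$ in the spectral norm with high probability.

This bound uses a single gap of $A$, and it allows the distortion to act in the most harmful direction. We ask how large the error can be for a given distortion, and how large it typically is for a sketch that is fast to apply.

### 1.1 Earlier work and contribution

Gilbert, Park and Wakin [10] analyzed individual sketched singular vectors. The bound (1) builds on Li's relative perturbation theory [14]. Epperly, Park and Nakatsukasa [8] refine the sketched vector iteratively, and their convergence theorem also requires the distortion to be smaller than the gap. The expansions of Jirak and Wahl [12] for sample covariance matrices use the whole spectrum. They are informative when $s$ is large compared with $n-k$ divided by the relative gap, which excludes small gaps when $s=2n$. For least squares, Epperly and Webber [9] give a sharp analysis of rotation-invariant sketches, and Price, Song and Woodruff [18] give coordinatewise bounds for a fast sketch.

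We prove two improvements of (1). Write $r=n-k$, and let $\sigma_j$ and $\rho_j$ be the singular values of $A$ and $SU$.

*The exact worst case (Theorem 3.1).* If $\rho_1/\rho_n<\sigma_r/\sigma_{r+1}$, then the worst canonical angles, in all unitarily invariant norms at once, are given by
$$
\sin2\omega_j=\frac{\chi(\rho_j^2,\rho_{n+1-j}^2)}{\chi(\sigma_{r+1-j}^2,\sigma_{r+j}^2)}.
$$
They are attained for every $A$ and every such list $\rho$. No bound in terms of these data can therefore be smaller.

*The typical error of a fast sketch (Theorem 4.1).* For the sketch of Section 2 with $s\ge2n$, the error $\|\sin\Theta\|_2$ is bounded above and below in probability by constant multiples of $\min(1,h)$, where
$$
h^2=\frac1s\Big(\sum_{a\le r}\chi(\sigma_a^2,\sigma_{r+1}^2)^{-2}+\sum_{b>r}\chi(\sigma_r^2,\sigma_b^2)^{-2}\Big).\tag{2}
$$
No lower bound on the gap is assumed.

The sketch is a variant of the transform of Ailon and Chazelle [1]. Dereziński [7] showed that related sparse sketches are close to *subgaussian* designs. Our argument needs closeness to a *Gaussian* matrix, which is the content of Theorem 2.1.

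The second result concerns real matrices and the spectral norm, and its constants are not optimized. We do not prove it for the SRFT itself.

### 1.2 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector or tensor. For real matrices $\langle X,Y\rangle=\operatorname{tr}X^TY$. The commutator is $[X,Y]=XY-YX$, and $X\circ Y$ is the entrywise product. Singular values are in non-increasing order, $\sigma(X)$ is their vector, and $\prec_w$ denotes weak majorization. Finally, $\|\xi\|_{L^p}=(\mathbb E|\xi|^p)^{1/p}$. The positive constants $c,C$ may change from line to line and never depend on $A$ or on a dimension.

## 2 The problem and a fast sketch

Throughout, $A=U\Sigma V^*$ is the thin SVD of an $m\times n$ matrix of full column rank, $1\le k<n$, $r=n-k$ and $\sigma_r>\sigma_{r+1}$.

**Problem 2.1.** Approximate the range of $V_2=V(:,r+1:n)$.

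In this section $A$ is real and $m\ge s\ge2n$. Let $N$ be the least power of two with $N\ge\max(m,n^2)$, and put $L=\log N$ and $\nu=n+L$. The sketch is
$$
S=s^{-1/2}\,\Gamma\,FD_2\,FD_1\,J.\tag{3}
$$
Here $J\in\mathbb R^{N\times m}$ pads with zeros, $F$ is the orthogonal Walsh–Hadamard matrix, and $D_1,D_2$ are diagonal matrices of random signs. The $s$ rows of $\Gamma$ are copies of $\sqrt{N/q}\sum_{t=1}^qg_te_{i_t}^T$, with $g_t$ standard normal and $i_t$ uniform on the $N$ indices. All these variables are independent.

**Algorithm 1** (sketch-and-solve)

1. Form $FD_2FD_1JA$ by fast Hadamard transforms.
2. Multiply by the sparse matrix $s^{-1/2}\Gamma$ to obtain $SA$.
3. Return the $k$ trailing right singular vectors $\tilde V_2$ of $SA$.

The cost is $O(Nn\log N+sqn+sn^2)$. With $s=2n$ and $q=O(\nu L^3)$, which will suffice, this is $O(mn\log m+n^3\log^3n)$.

### 2.1 Coupling with a Gaussian sketch

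Fix $\epsilon\in(0,1)$ and put $p=3L+\log(5/\epsilon)$. Constants in this subsection may depend on $\epsilon$, so $3\le p\le CL$. We use three standard inequalities.

- **Row norms** [19, Lemma 3.3]. Let $U'\in\mathbb R^{N\times n}$ have orthonormal columns and let $D$ be a diagonal matrix of random signs. With probability at least $1-e^{-p}$, all rows of $\sqrt NFDU'$ have norm at most $\sqrt n+\sqrt{8(p+L)}$.
- **Matrix Khintchine** [20, Theorem 4.1.1]. Let $\varepsilon_l$ be independent signs and $A_l$ matrices of dimensions at most $N^2$. The $L^p$ norm of $\|\sum_l\varepsilon_lA_l\|_2$ is at most $C\sqrt p$ times the larger of the spectral norms of the block row and the block column formed from the $A_l$.
- **Matrix Chernoff** [20, Theorem 5.1.1]. Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$. Then $\|X\|_2\le e^2\|\mathbb EX\|_2+pb$ except with probability $ne^{-p}$. If $\frac34I\preceq\mathbb EX\preceq I$, then $\frac12I\preceq X\preceq2I$ except with probability $2ne^{-c/b}$.

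Let $v_i^T$ be the rows of $\sqrt NFD_2FD_1JU$, and let $\operatorname{avg}_i$ denote the average over the $N$ indices. Then $\operatorname{avg}_iv_iv_i^T=I$. The first lemma controls fourth moments by iterating the Khintchine inequality, as in [3].

**Lemma 2.1.** *With probability at least $1-3e^{-p}$, we have $\max_i|v_i|^2\le C\nu$ and, for all vectors $w_i$ in any Euclidean space,*
$$
\big|\operatorname{avg}_i(v_iv_i^T-I)\otimes w_i\big|^2\le CL^2\operatorname{avg}_i|w_i|^2.\tag{4}
$$

*Proof.* Let $u_l^T$ be the rows of $FD_1JU$, so that $\sum_lu_lu_l^T=I$. Two applications of the row norm bound give $|u_l|^2\le C\nu/N$ and $|v_i|^2\le C\nu$. Fix $D_1$ so that the first of these holds.

Index rows by the group $\mathbb Z_2^{\log_2N}$. Then $v_i=\sum_l(-1)^{i\cdot l}\varepsilon_lu_l$, where the $\varepsilon_l$ are the signs in $D_2$. By Parseval's identity, for every $n\times n$ matrix $M$,
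$$
\operatorname{avg}_i\langle v_iv_i^T-I,M\rangle^2=|\mathcal Q\operatorname{vec}M|^2,\qquad \mathcal Q=\sum_{l,l'}\varepsilon_l\varepsilon_{l'}Q_{ll'},
$$
where $Q_{ll}=0$ and $Q_{ll'}=e_{l+l'}(u_l\otimes u_{l'})^T$ for $l\ne l'$. By duality, applied to each coordinate of the $w_i$, it suffices to prove $\|\mathcal Q\|_2\le CL$.

Decoupling [22, Section 6.1] replaces $\varepsilon_{l'}$ by an independent copy at the cost of a factor 4 in $L^p$. Two applications of the Khintchine inequality then bound the $L^p$ norm of $\|\mathcal Q\|_2$ by $Cp$ times the largest norm of four block matrices. These are obtained by using each of $l,l'$ as either a block row index or a block column index.

If both are row indices, the squared norm is $\|\sum Q_{ll'}^TQ_{ll'}\|_2\le1$. If both are column indices, it is
$$
\max_{j\ne0}\sum_l|u_l|^2|u_{l+j}|^2\le Cn\nu/N\le C.
$$
In the two mixed cases, distinct block columns are orthogonal and each has squared norm at most $\max_l|u_l|^2\le1$. Markov's inequality completes the proof. ∎

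The next lemma is a version of the Stein kernel interpolation of Ledoux, Nourdin and Peccati [13].

**Lemma 2.2.** *Let $K$ be a bounded random covariance matrix, and let $u$ have law $N(0,K)$ given $K$. Let $T$ be a bounded random symmetric matrix with $\mathbb E[T\mid u]=\mathbb E[K-I\mid u]$. Then $u$ can be coupled with $z\sim N(0,I)$ so that*
$$
\mathbb E\varphi(u-z)\le\mathbb E\varphi(Tz')
$$
*for every convex $\varphi\ge0$, where $z'\sim N(0,I)$ is independent of $(u,K,T)$.*

*Proof.* Put $X_t=u\sin t+z'\cos t$ for $0\le t\le\pi/2$. For smooth compactly supported $f$, Gaussian integration by parts gives
$$
\frac d{dt}\mathbb Ef(X_t)=\sin t\cos t\;\mathbb E\langle K-I,\nabla^2f(X_t)\rangle=\sin t\cos t\;\mathbb E\langle T,\nabla^2f(X_t)\rangle=\sin t\;\mathbb E\langle Tz',\nabla f(X_t)\rangle.
$$
Thus the laws of $X_t$ solve the continuity equation with the square integrable velocity $b_t(x)=\sin t\;\mathbb E[Tz'\mid X_t=x]$.

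For such a solution, the superposition principle [2, Theorem 8.2.1] provides a random absolutely continuous curve with $\xi_t\sim X_t$ and $\dot\xi_t=b_t(\xi_t)$. Take $(z,u)=(\xi_0,\xi_{\pi/2})$. Since $\int_0^{\pi/2}\sin t\,dt=1$, the claim follows from Jensen's inequality for this integral and for the conditional expectation. ∎

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $U\in\mathbb R^{m\times n}$ have orthonormal columns and let $q\ge C_\epsilon(L\sqrt{s\nu}+L^3\nu)$. Then the sketch (3) can be coupled with a standard Gaussian matrix $G\in\mathbb R^{s\times n}$ so that*
$$
\mathbb P\big(\|\sqrt s\,SU-G\|_2>\epsilon\big)\le\epsilon/N.
$$

*Proof.* Condition on $D_1,D_2$. If the conclusion of Lemma 2.1 fails, draw $G$ independently. Assume now that it holds.

The rows of $\sqrt sSU$ are independent copies of $u=q^{-1/2}\sum_tg_tv_{i_t}$. Given the indices, $u$ is Gaussian with covariance $K=q^{-1}\sum_tv_{i_t}v_{i_t}^T$. Put
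$$
T=\mathbb E\big[v_{i_1}v_{i_1}^T-I\mid u,i_2,\dots,i_q\big].
$$
The pairs $(g_t,i_t)$ are exchangeable, so $\mathbb E[T\mid u]=\mathbb E[K-I\mid u]$. We claim that for every unit vector $a$,
$$
\big\|\|T\|_F\big\|_{L^p}\le CL^2\nu/q,\qquad \mathbb E|Ta|^2\le CL^2\nu/q^2.\tag{5}
$$

Let $B=q^{-1}\sum_{t\ge2}v_{i_t}v_{i_t}^T$. By the Chernoff bound, $\frac12I\preceq B\preceq2I$ except with probability $2ne^{-cq/\nu}$, which is at most $q^{-p}$ when $C_\epsilon$ is large. Since $\|T\|_F\le C\nu$ always, the contribution of the exceptional event is within the bounds (5). We may therefore fix $i_2,\dots,i_q$ with $\frac12I\preceq B\preceq2I$.

Put $y_i=(qB)^{-1/2}v_i$ and $\beta=\max_i|y_i|^2\le C\nu/q$. We may assume $p\beta\le1/4$. Given $i_1=i$, the vector $B^{-1/2}u$ has law $N(0,I+y_iy_i^T)$. Its density relative to the standard Gaussian measure $\mu$ is
$$
f_i(x)=\mathbb E_g\,e^{g\langle y_i,x\rangle-g^2|y_i|^2/2}=(1+|y_i|^2)^{-1/2}\exp\frac{\langle y_i,x\rangle^2}{2(1+|y_i|^2)},
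$$
where $g$ is standard normal. Hence $x=B^{-1/2}u$ has density $\bar f=\operatorname{avg}_if_i\ge1/2$. By Bayes' rule and $\operatorname{avg}_i(v_iv_i^T-I)=0$,
$$
T=\mathcal R(x)/\bar f(x),\qquad \mathcal R(x)=\operatorname{avg}_i(f_i(x)-1)(v_iv_i^T-I).
$$
Since $\bar f\ge1/2$, it suffices to prove (5) for $\mathcal R$ under $\mu$.

We have $1-\beta\le f_i\le e^{\beta\xi^2/2}$, where $\xi$ is standard normal under $\mu$. Thus $\|f_i-1\|_{L^p(\mu)}\le Cp\beta$. Applying (4) to the scalars $w_i=f_i(x)-1$ gives the first bound in (5).

For the second bound, the first formula for $f_i$ gives
$$
\mathbb E_\mu(f_i-1)(f_j-1)=(1-\langle y_i,y_j\rangle^2)^{-1/2}-1=\sum_{l\ge1}c_l\langle y_i,y_j\rangle^{2l},\qquad 0<c_l\le1.
$$
Put $b_i=(v_iv_i^T-I)a$ and $m_l=|\operatorname{avg}_iy_i^{\otimes2l}\otimes b_i|$. Then $\mathbb E_\mu|\mathcal Ra|^2=\sum_{l\ge1}c_lm_l^2$. Also $m_0=0$ and $\operatorname{avg}_i|b_i|^2\le C\nu$.

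Write the first two tensor factors in $m_l$ as $q^{-1}B^{-1/2}\big((v_iv_i^T-I)+I\big)B^{-1/2}$, and apply (4) with $w_i=y_i^{\otimes(2l-2)}\otimes b_i$. This gives
$$
m_l\le\frac{CL\sqrt\nu}q\,\beta^{l-1}+\frac{2\sqrt n}q\,m_{l-1}.
$$
Both $\beta$ and $2\sqrt n/q$ are at most $1/2$. Hence $\sum_lm_l\le CL\sqrt\nu/q$, and (5) is proved.

Now apply Lemma 2.2 independently to each row. This defines a standard Gaussian matrix $G$. The rows $\eta_1,\dots,\eta_s$ of $\sqrt sSU-G$ are independent, and (5) yields
$$
\|\mathbb E\eta_j\eta_j^T\|_2\le CL^2\nu/q^2,\qquad \big\||\eta_j|\big\|_{L^p}\le C\sqrt p\,\big\|\|T\|_F\big\|_{L^p}\le CL^{5/2}\nu/q.
$$
Except with probability $se^{-p}$, every $|\eta_j|$ is at most $CL^{5/2}\nu/q$. Apply the Chernoff bound to the matrices $\eta_j\eta_j^T$ truncated at this level. Except with further probability $ne^{-p}$,
$$
\|\sqrt sSU-G\|_2\le C(L\sqrt{s\nu}+L^3\nu)/q.
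$$
This is at most $\epsilon$ when $C_\epsilon$ is large. The total failure probability is at most $(3+s+n)e^{-p}\le\epsilon/N$. ∎

## 3 Worst-case accuracy of an arbitrary sketch

In this section $A$ may be complex, and $S$ is any $s\times m$ matrix such that $SU$ has singular values $\rho_1\ge\dots\ge\rho_n>0$. Put $d=\min(r,k)$ and
$$
\gamma_j=\frac{\sigma_{r+1-j}}{\sigma_{r+j}},\qquad \kappa_j=\frac{\rho_j}{\rho_{n+1-j}},\qquad j=1,\dots,d.
$$
At most $d$ canonical angles between $V_2$ and $\tilde V_2$ are nonzero. We list the largest $d$ as $\theta_1\ge\dots\ge\theta_d$ and set $\Theta=\operatorname{diag}(\theta_j)$.

From now on we use the columns of $V$ as coordinates and partition matrices after index $r$. The exact projector is $P_0=\operatorname{diag}(0,I_k)$, and the sketched one is $P=\tilde V_2\tilde V_2^*$. By the CS decomposition, $\|P-P_0\|_2=\sin\theta_1$, and the singular values of $P_{12}$ are the numbers $\frac12\sin2\theta_j$. Define
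$$
\Xi=\Sigma P\Sigma^{-1}-\Sigma^{-1}P\Sigma,\qquad\text{so that}\qquad \Xi_{ab}=\Big(\frac{\sigma_a}{\sigma_b}-\frac{\sigma_b}{\sigma_a}\Big)P_{ab}.\tag{6}
$$

We use the following facts from [4]. Weak majorization is preserved by increasing convex functions, and it implies the corresponding inequality in every unitarily invariant norm. Horn's inequality states that $\prod_{i\le j}\sigma_i(XYZ)\le\prod_{i\le j}\sigma_i(X)\sigma_i(Y)\sigma_i(Z)$, and the same holds with sums in place of the outer products.

### 3.1 The exact bound

The next proof uses the reflection device of Davis and Kahan [6], which Li [15] brought to relative perturbation theory. The lemma is a multiplicative counterpart of the spectral spread inequality in [16].

**Lemma 3.1.** *We have $\|\Xi\|_2\le\kappa_1$ and $2\sigma(\Xi_{12})\prec_w(\kappa_j-\kappa_j^{-1})_{j\le d}$.*

*Proof.* Let $SU=QR$. The SVD of $R\Sigma$ gives $R\Sigma P=\Pi R\Sigma$ for an orthogonal projector $\Pi$. Thus
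$$
T:=2\Sigma P\Sigma^{-1}-I=R^{-1}(2\Pi-I)R
$$
satisfies $T^2=I$ and $2\Xi=T-T^*=T-T^{-*}$. In particular $\|\Xi\|_2\le\|T\|_2\le\kappa_1$.

The singular values $t_j$ of $T$ satisfy $t_jt_{n+1-j}=1$. Those of $T-T^{-*}$ are therefore $t_j-t_j^{-1}$ for $j\le n/2$, each taken twice, with an additional zero if $n$ is odd.

The block off-diagonal part of $2\Xi$ has the singular values $2\sigma_j(\Xi_{12})$, each taken twice, together with zeros. It is an average of two matrices unitarily equivalent to $2\Xi$. Hence $2\sigma(\Xi_{12})\prec_w(t_j-t_j^{-1})_{j\le d}$.

Finally, Horn's inequality gives $(\log t_j)_{j\le d}\prec_w(\log\kappa_j)_{j\le d}$, and $\sinh$ is increasing and convex on $[0,\infty)$. ∎

**Theorem 3.1.** *Suppose that $\kappa_1<\gamma_1$, and define $\omega_j\in[0,\pi/4)$ by*
$$
\sin2\omega_j=\frac{\kappa_j-\kappa_j^{-1}}{\gamma_j-\gamma_j^{-1}},\qquad j=1,\dots,d.
$$
*Then in every unitarily invariant norm*
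$$
\|\sin\Theta\|\le\|\operatorname{diag}(\sin\omega_1,\dots,\sin\omega_d)\|.\tag{7}
$$
*For every $A$ and every list $\rho_1\ge\dots\ge\rho_n>0$ with $\kappa_1<\gamma_1$, there is a sketch $S$ such that $SU$ has these singular values and $\theta_j=\omega_j$ for all $j$.*

*Proof.* By (6), the following series telescopes:
$$
P_{12}=\sum_{l=1,3,5,\dots}\Sigma_1^{-l}\,\Xi_{12}\,\Sigma_2^{l}.
$$
Apply Horn's inequality to each term and use $\sum_{l\text{ odd}}\gamma^{-l}=1/(\gamma-\gamma^{-1})$. For every $i\le d$ this gives
$$
\sum_{j\le i}2\sigma_j(P_{12})\le\sum_{j\le i}\frac{2\sigma_j(\Xi_{12})}{\gamma_j-\gamma_j^{-1}}\le\sum_{j\le i}\sin2\omega_j.\tag{8}
$$
The last step follows from Lemma 3.1 by summation by parts, since the weights $1/(\gamma_j-\gamma_j^{-1})$ are non-increasing.

Next replace $R$ by $(R^*R)^{t/2}$ for $0\le t\le1$. Because $\kappa_1^t<\gamma_1$, the $r$th and $(r+1)$st sketched singular values stay distinct, so $\theta_1$ is continuous in $t$. It vanishes at $t=0$, and by (8) it never equals $\pi/4$. Hence $\theta_1<\pi/4$ at $t=1$. Applying the increasing convex function
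$$
x\mapsto\sin\big(\tfrac12\arcsin x\big)=\tfrac12\big(\sqrt{1+x}-\sqrt{1-x}\big),\qquad 0\le x\le1,
$$
to (8) proves (7).

For attainment, first let $n=2$, $\Sigma=\operatorname{diag}(\gamma,1)$ and $\kappa<\gamma$. Put $\eta=(\kappa^2-1)/(\kappa^2+1)$ and take $R^*R$ proportional to
$$
I+\eta\begin{bmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{bmatrix},\qquad 0\le\phi\le\pi.
$$
Then $R$ has condition number $\kappa$, and
$$
\tan2\theta=\frac{2\gamma\eta\sin\phi}{\gamma^2-1+\eta(\gamma^2+1)\cos\phi}.
$$
The choice $\cos\phi=-\eta(\gamma^2+1)/(\gamma^2-1)$ is possible because $\kappa<\gamma$. It gives
$$
\sin2\theta=\frac{2\gamma\eta}{(\gamma^2-1)\sqrt{1-\eta^2}}=\frac{\kappa-\kappa^{-1}}{\gamma-\gamma^{-1}}.
$$

In general, let $R$ act on coordinates $r+1-j$ and $r+j$ by such a block, with singular values $\rho_j$ and $\rho_{n+1-j}$. Put the unused $\rho_i$ on the rest of the diagonal, and take $S=RU^*$, padded with zero rows. Each $2\times2$ block of $R\Sigma$ has one singular value at least $\rho_n\sigma_r$ and one at most $\rho_1\sigma_{r+1}<\rho_n\sigma_r$. The unpaired coordinates also stay on their own side of this gap. The angles are therefore exactly $\omega_1,\dots,\omega_d$. ∎

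**Remark 3.1.** The threshold is sharp. If $\kappa_1>\gamma_1$, a diagonal $R$ with $\rho_n$ in position $r$ and $\rho_1$ in position $r+1$ gives $\theta_1=\pi/2$.

### 3.2 A priori bounds

Theorem 3.1 implies
$$
\sin\theta_1\le\frac{\kappa_1-\kappa_1^{-1}}{\gamma_1-\gamma_1^{-1}},\tag{9}
$$
which holds trivially when $\kappa_1\ge\gamma_1$.

Suppose, as in [17], that all $\rho_j$ lie in $[0.4,1.6]$. The better of the two a priori bounds in [17, Section 3.1.1] is $3.36\gamma_1/(\gamma_1^2-2.56)$, which is below one exactly when $\gamma_1>4$. In that range the optimal bound is $\sin2\theta_1\le3.75/(\gamma_1-\gamma_1^{-1})$ with $\theta_1<\pi/4$. For large gaps, the constant $3.36$ thus becomes $1.875$.

In other norms, (7) also benefits from the wider gaps $\gamma_2,\gamma_3,\dots$. Unlike (1), it is unchanged when $S$ is rescaled, and it does not involve the singular values of $SA$.

## 4 Typical accuracy of the fast sketch

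By Theorem 3.1, any further a priori gain must use more than the distortion of the sketch. We first collect estimates for the Gaussian matrix $G$ of Theorem 2.1, and then transfer them to Algorithm 1 by (9).

Let $A$ be real and $s\ge2n$, and fix $\delta\in(0,1)$. Constants in this section depend only on $\delta$. We write $\chi_{ab}=\chi(\sigma_a^2,\sigma_b^2)$, and $h=h(\Sigma)$ is given by (2). We also put $\Sigma_\tau=\operatorname{diag}(e^\tau I_r,I_k)\,\Sigma$ for real $\tau$.

### 4.1 Estimates for the comparison matrix

Put $\Lambda=\Sigma^2$, $W=G^TG$ and $H=\Sigma W\Sigma$. Let $P$ be the projector onto the $k$ trailing eigenvectors of $H$, let $\Xi=\Xi(G)$ be given by (6), and put $\vartheta=\|P-P_0\|_2=\sin\theta_1$. Define the event
$$
\mathcal E=\{\sqrt s/C_0\le\sigma_n(G)\le\sigma_1(G)\le C_0\sqrt s\}.
$$
The standard tail bounds [11]
$$
\mathbb P\big(\sigma_1(G)>\sqrt s+\sqrt n+x\big)\le e^{-x^2/2},\qquad \mathbb P\Big(\sigma_n(G)^{-1}>\frac{e\sqrt s\,x}{s-n+1}\Big)\le x^{-(s-n+1)}
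$$
allow us to choose $C_0\ge2$ with $\mathbb P(\mathcal E^c)\le\delta/(4n)$.

The proofs below adapt three familiar devices: a change of variables by a shift, as on Wiener space [21]; IMS localization [5]; and a Cramér–Rao identity based on rotation equivariance, as in Wahl [23].

**Lemma 4.1.** *For every $Y\in\mathbb R^{n\times n}$,*
$$
\mathbb E\big[1_{\mathcal E}\,e^{\langle Y,\Xi\rangle}\big]\le e^{C\|Y\|_F^2/s}.\tag{10}
$$
*If $M$ is a fixed matrix with $|M_{ab}|\le\min(w_a,w_b)$ for a nonnegative vector $w$, then for $p\ge2$,*
$$
\big\|1_{\mathcal E}\|M\circ\Xi\|_2\big\|_{L^p}\le C\sqrt{p/s}\;|w|.\tag{11}
$$

*Proof.* Since $\Xi$ is skew-symmetric, we may assume that $Y$ is too. Put $Z=2\Sigma Y\Sigma$. On positive definite matrices with simple spectrum, define
$$
\mathcal T(H)=H+[Z,P(H)].
$$

This map is injective. Indeed, if $\mathcal T(H)=\mathcal T(H')$, then
$$
\langle H-H',P-P'\rangle=-\langle[Z,P-P'],P-P'\rangle=0.
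$$
But $P$ and $P'$ are the unique minimizers of $\langle H,\cdot\rangle$ and $\langle H',\cdot\rangle$ over orthogonal projectors of rank $k$. The left side is therefore negative unless $P=P'$, in which case $H=H'$.

The map $P(H)$ is the gradient of the sum of the $k$ smallest eigenvalues, which is concave. Its derivative is thus $-\mathcal N$ with $\mathcal N\succeq0$. The operator $\mathcal S=[Z,\cdot]$ on symmetric matrices is skew-adjoint, so the Jacobian of $\mathcal T$ satisfies
$$
\det(I-\mathcal S\mathcal N)=\det(I-\mathcal N^{1/2}\mathcal S\mathcal N^{1/2})\ge1.
$$

Let $f(H)\propto(\det H)^{(s-n-1)/2}e^{-\operatorname{tr}(\Lambda^{-1}H)/2}$ be the Wishart density, extended by zero. Injectivity and the Jacobian bound give $\mathbb E[f(\mathcal T(H))/f(H)]\le1$. Put $K=[H^{-1/2}ZH^{-1/2},P]$. When $\|K\|_2<1$,
$$
f(\mathcal T(H))/f(H)=\det(I+K)^{(s-n-1)/2}\,e^{\langle Y,\Xi\rangle}.
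$$
Since $\Sigma H^{-1}\Sigma=W^{-1}$, on $\mathcal E$ we have $\|K\|\le2C_0^2\|Y\|/s$ in both the spectral and Frobenius norms. Also $\operatorname{tr}K=0$, so $\det(I+K)\ge e^{-\|K\|_F^2}$ whenever $\|K\|_2\le1/2$. This proves (10) when $\|Y\|_2\le s/(4C_0^2)$.

For general $Y$, split $Y=Y'+Y''$ into skew-symmetric parts, where $Y''$ carries the singular values above this threshold. The nuclear norm of $Y''$ is at most $C\|Y''\|_F^2/s$. By Lemma 3.1, $\|\Xi\|_2\le C_0^2$ on $\mathcal E$, so $\langle Y'',\Xi\rangle\le C\|Y''\|_F^2/s$ there. This proves (10) in general.

For (11), relabel the indices so that $w$ is non-increasing. Let $B_l$ consist of the entries $(a,b)$ of $M\circ\Xi$ with $2^l\le a<2^{l+1}$ and $b\le a$. For fixed unit vectors $x,y$, (10) gives
$$
\mathbb P\big(\mathcal E,\ |x^TB_ly|>v\big)\le2\exp(-csv^2/w_{2^l}^2).
$$
A union bound over $1/4$-nets in dimension at most $2^{l+1}$ yields $\|1_{\mathcal E}\|B_l\|_2\|_{L^p}\le Cw_{2^l}\sqrt{2^lp/s}$.

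The $B_l$ occupy different rows, so $\|\sum_lB_l\|_2^2\le\sum_l\|B_l\|_2^2$. Since $\sum_l2^lw_{2^l}^2\le2|w|^2$, this bounds the lower triangle. The upper triangle is bounded by transposition. ∎

Inequality (11) controls $P_{12}$, that is, $\sin2\Theta$. The next lemma also excludes angles near $\pi/2$. The continuity argument of Section 3 is unavailable, because the distortion may now exceed the gap.

**Lemma 4.2.** *For $t\ge1$ we have $\mathbb P(\mathcal E,\ \vartheta>Cth)\le e^{-t^2}$.*

*Proof.* We may assume $th\le c_1$ for a small constant $c_1$, chosen last, since otherwise $Cth\ge1$. Scale $\Sigma$ so that $\sigma_r\sigma_{r+1}=1$, and put
$$
\ell_i=\log\sigma_i^2,\qquad g=\ell_r=-\ell_{r+1},\qquad w_i=\frac1{2\sinh((g+|\ell_i|)/2)}.
$$
Then $|\ell_i|\ge g$, $|w|^2=sh^2$ and $\chi_{ab}=2\sinh(|\ell_a-\ell_b|/2)$. For $a\le r<b$ we have $1/\chi_{ab}\le\min(w_a,w_b)$. By (11) and Markov's inequality,
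$$
\|P_{12}\|_2\le Cth\tag{12}
$$
on $\mathcal E$, except with probability $e^{-t^2}/3$. If $\theta_1\le\pi/4$, then $\vartheta\le\sqrt2\|P_{12}\|_2$. It remains to exclude $\theta_1>\pi/4$.

*Step 1: distant singular values.* On $\mathcal E$ we have $sC_0^{-2}\Lambda\preceq H\preceq sC_0^2\Lambda$. Comparing Rayleigh quotients of these matrices and of their inverses gives
$$
\|\Sigma P\|_2\le C_0^2\sigma_{r+1}\le C_0^2,\qquad \|\Sigma^{-1}(I-P)\|_2\le C_0^2/\sigma_r\le C_0^2.
$$
Put $T_1=4\log(2C_0^2)$. For unit vectors $x$ supported on $\{\ell_i\ge T_1/2\}$ and $y$ supported on $\{\ell_i\le-T_1/2\}$, it follows that
$$
|Px|\le\tfrac12,\qquad |(I-P)y|\le\tfrac12.\tag{13}
$$
If $g\ge T_1/2$, this gives $\vartheta\le1/2$. We therefore assume $g<T_1/2$.

*Step 2: localization.* Let $\zeta\le1/10$ be a constant fixed in Step 3. Put $\psi(x)=\cos(\pi x/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. Define
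$$
f_i=\zeta^{-1}\log\big(\min(|\ell_i|,T_1)/g\big),\qquad \Psi_j=\operatorname{diag}\big(\psi(f_i-j)\big),\quad j=0,1,\dots
$$
Then $\sum_j\Psi_j^2=I$. For signs $\varepsilon_j$, let $\varphi_i$ be the diagonal entries of $\Psi=\sum_j\varepsilon_j\Psi_j$. They satisfy $|\varphi_a-\varphi_b|\le C\min(1,|f_a-f_b|)$. We claim that
$$
|\varphi_a-\varphi_b|\le C\zeta^{-1}\chi_{ab}\min(w_a,w_b).
$$
Suppose $|\ell_a|\ge|\ell_b|$, so that the minimum is $w_a$. There are three cases.

- If $|\ell_b|\ge T_1$, the left side is zero.
- If $|\ell_b|<T_1$ and $|\ell_a|\ge2|\ell_b|$, put $x=(|\ell_a|-|\ell_b|)/2$. Then $\chi_{ab}w_a\ge\sinh x/\sinh(x+\min(2x,T_1))\ge c$.
- Otherwise $|\ell_a|<2|\ell_b|<2T_1$, and $\zeta|f_a-f_b|\le(|\ell_a|-|\ell_b|)/|\ell_b|\le C\chi_{ab}w_a$.

Thus (11) applies to $[\Psi,P]$. Taking the signs at random gives
$$
\Delta^2:=\Big\|\sum_j[\Psi_j,P]^T[\Psi_j,P]\Big\|_2\le\mathbb E_\varepsilon\|[\Psi,P]\|_2^2,
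$$
and hence $\|1_{\mathcal E}\Delta\|_{L^p}\le C\zeta^{-1}\sqrt p\,h$. For small $c_1$ we conclude that $\Delta\le\zeta$ on $\mathcal E$, except with probability $e^{-t^2}/3$.

Suppose now that $\mathcal E$, (12) and $\Delta\le\zeta$ hold, and that $\theta_1>\pi/4$. For small $c_1$, (12) forces $\cos\theta_1\le\zeta$. The CS decomposition gives unit vectors $x$ and $y$, supported on the first $r$ and the last $k$ coordinates respectively, with $|(I-P)x|\le\zeta$ and $|Py|\le\zeta$. Since $(I-P)\Psi_j=\Psi_j(I-P)+[\Psi_j,P]$,
$$
\sum_j|(I-P)\Psi_jx|^2\le4\zeta^2=4\zeta^2\sum_j|\Psi_jx|^2.
$$
Some normalized $\Psi_jx$ therefore has $|(I-P)\,\cdot\,|\le2\zeta$. Likewise, some normalized $\Psi_{j'}y$ has $|P\,\cdot\,|\le2\zeta$. These two vectors are supported on
$$
\mathcal A_j=\{a\le r:|f_a-j|<1\},\qquad \mathcal B_{j'}=\{b>r:|f_b-j'|<1\}.
$$

Put $T=ge^{\zeta\max(j,j')}$. If $Te^\zeta>T_1$, one of these sets lies in $\{|\ell_i|\ge T_1/2\}$, which contradicts (13). So $Te^\zeta\le T_1$. Rounding to fixed $\zeta$-nets of the unit spheres on $\mathcal A_j$ and $\mathcal B_{j'}$ gives net points $x',y'$ with
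$$
|(I-P)x'|\le3\zeta,\qquad |Py'|\le3\zeta.\tag{14}
$$

*Step 3: one pair of net points.* Fix such $j,j',x',y'$. For positive definite $M$, let $\Phi(M)$ be the sum of the logarithms of the $k$ smallest eigenvalues of $W^{1/2}MW^{1/2}$. It is the minimum of $\log\det(Q^TW^{1/2}MW^{1/2}Q)$ over $n\times k$ matrices $Q$ with orthonormal columns, and so it is concave. The SVD of $W^{1/2}\Sigma$ shows that its gradient at $\Lambda$ is $\Sigma^{-1}P\Sigma^{-1}$.

Redefine $x=\Sigma x'/|\Sigma x'|$ and $y=\Sigma y'/|\Sigma y'|$. Put $Y=yx^T-xy^T$, $O_\phi=e^{\phi Y}$ and $O=O_{\pi/2}$, so that $Ox=y$ and $Oy=-x$.

On $\mathcal A_j$ and $\mathcal B_{j'}$ the entries of $\Lambda$ lie in $[e^{-T_1},e^{T_1}]$. They are within $C\zeta T$ of $\alpha=\exp(ge^{\zeta j})$ and $\alpha'=\exp(-ge^{\zeta j'})$ respectively, and $\alpha-\alpha'\ge cT$. Consequently
$$
O\Lambda O^T-\Lambda=(\alpha-\alpha')(yy^T-xx^T)+E',
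$$
where $E'$ is supported on these indices, has rank at most four, and has norm at most $C\zeta T$. The constants here do not depend on $\zeta$. By concavity, (14) implies
$$
\Phi(O\Lambda O^T)-\Phi(\Lambda)\le(\alpha-\alpha')\big(9\zeta^2e^{T_1}-(1-9\zeta^2)e^{-T_1}\big)+C\zeta T\le-cT,
$$
once $\zeta$ is fixed small enough.

On the other hand, differentiating along the rotation gives, almost surely,
$$
\Phi(\Lambda)-\Phi(O\Lambda O^T)=\int_0^{\pi/2}\langle Y,\Xi(GO_\phi)\rangle\,d\phi.
$$
The matrix $GO_\phi$ has the same law and the same singular values as $G$, and $\|Y\|_F^2=2$. By Jensen's inequality and (10), the probability that $\mathcal E$ and (14) both hold is at most $e^{-csT^2}$.

*Step 4: the union bound.* Every index in $\mathcal A_j\cup\mathcal B_{j'}$ has $w_i\ge c/T$, so there are at most $Csh^2T^2$ such indices. The number of pairs of net points is thus at most $(3/\zeta)^{Csh^2T^2}$. For small $c_1$, the total probability over all $j,j'$ and all net points is at most
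$$
\sum_{j\ge0}(2j+1)\exp(-csg^2e^{2\zeta j}).
$$
Finally, $w_r\ge c/g$ gives $sg^2\ge c/h^2\ge ct^2/c_1^2$. The sum is therefore at most $e^{-t^2}/3$ when $c_1$ is small. ∎

To apply (9) to a perturbation of $G\Sigma$, we need a gap in the singular values $\tilde\sigma_i$ of $G\Sigma$ itself.

**Lemma 4.3.** *There is $c_2>0$ such that, if $t\ge1$ and $th\le c_2$, then*
$$
\mathbb P\big(\mathcal E,\ \chi(\tilde\sigma_r^2,\tilde\sigma_{r+1}^2)<c\,\chi_{r,r+1}\big)\le8e^{-t^2}.
$$

*Proof.* Put $g=\log(\sigma_r/\sigma_{r+1})$ and $\tilde g=\log(\tilde\sigma_r/\tilde\sigma_{r+1})$. We need $\sinh\tilde g\ge c\sinh g$. On $\mathcal E$ we have $\tilde g\ge g-2\log C_0$, which suffices if $g\ge4\log C_0$.

Otherwise $h(\Sigma_\tau)\le Ch$ for $-g/2\le\tau\le0$. Let $\tilde g_\tau$ and $\vartheta_\tau$ refer to $G\Sigma_\tau$. A simple singular value of this matrix with right singular vector $\tilde v$ has logarithmic derivative $|(I-P_0)\tilde v|^2$ in $\tau$. Hence $\frac d{d\tau}\tilde g_\tau\ge1-2\vartheta_\tau^2$ almost everywhere, and
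$$
\tilde g\ge\int_{-g/2}^0(1-2\vartheta_\tau^2)\,d\tau.
$$
For small $c_2$, Lemma 4.2 gives $\mathbb P(\mathcal E,\ \vartheta_\tau^2>1/8)\le e^{-t^2}$ for each $\tau$. By Markov's inequality, on $\mathcal E$ the proportion of $\tau$ with $\vartheta_\tau^2>1/8$ is at most $1/8$, except with probability $8e^{-t^2}$. In that case $\tilde g\ge g/4$. ∎

**Lemma 4.4.** *For $0<\eta\le1/4$,*
$$
\mathbb P\big(\vartheta\le\eta\min(1,h)\big)\le3\sqrt\eta+4/\log(1/\eta).
$$

*Proof.* For skew-symmetric $Z$, let $\partial_Z$ denote the derivative along $P\mapsto e^{\phi Z}Pe^{-\phi Z}$. Put $Z_{ab}=e_ae_b^T-e_be_a^T$ for $a\le r<b$. Rotating $H$ has the same effect on its law as rotating $\Lambda$. Differentiating the Wishart density therefore gives, for Lipschitz $f$,
$$
\mathbb E\,\partial_{Z_{ab}}f(P)=-\chi_{ab}\,\mathbb E[f(P)W_{ab}].\tag{15}
$$
The derivatives exist almost surely, because $P$ has a density on the Grassmannian.

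Let $\mathcal I$ be the set of pairs, either $(a,r+1)$ or $(r,b)$, in the larger of the two sums in (2). Then $\beta^2:=\sum_{\mathcal I}\chi_{ab}^{-2}\ge sh^2/2$ and $\sum_{\mathcal I}P_{ab}^2\le\vartheta^2$.

Put $\bar h=\min(1,h)$. Let $\varphi(x)$ equal one for $x\le\eta\bar h$, equal zero for $x\ge\sqrt\eta\,\bar h$, and be affine in $\log x$ in between. Apply (15) to $f=P_{ab}\varphi(\vartheta)$, multiply by $\chi_{ab}^{-2}$ and sum over $\mathcal I$. With $Z=\sum_{\mathcal I}\chi_{ab}^{-2}P_{ab}Z_{ab}$, this gives
$$
\mathbb E\Big[\varphi(\vartheta)\sum_{\mathcal I}\frac{P_{bb}-P_{aa}}{\chi_{ab}^2}\Big]=-\mathbb E\Big[\varphi(\vartheta)\sum_{\mathcal I}\frac{P_{ab}W_{ab}}{\chi_{ab}}\Big]-\mathbb E\,\partial_Z\varphi(\vartheta).
$$

On the support of $\varphi$ we have $P_{bb}-P_{aa}\ge1-2\vartheta^2\ge1/2$. The left side is thus at least $\frac12\beta^2\,\mathbb P(\vartheta\le\eta\bar h)$. Since $\mathbb EW_{ab}^2=s$, the Cauchy–Schwarz inequality bounds the first term on the right by $\sqrt\eta\,\bar h\sqrt s\,\beta\le\sqrt{2\eta}\,\beta^2$. Finally $\|[Z,P]\|_2\le\|Z\|_2\le\beta^2\vartheta$, so the second term is at most $2\beta^2/\log(1/\eta)$. ∎

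### 4.2 The error of Algorithm 1

**Theorem 4.1.** *For every $\delta\in(0,1)$ there are constants $c,C,C_*>0$, depending only on $\delta$, with the following property. Let $A\in\mathbb R^{m\times n}$ have full column rank and $\sigma_r>\sigma_{r+1}$. Let $m\ge s\ge2n$ and $q\ge C_*(L\sqrt{s\nu}+L^3\nu)$. Then the output of Algorithm 1 satisfies*
$$
\mathbb P\big(\|\sin\Theta(V_2,\tilde V_2)\|_2>Cth\big)\le e^{-t^2}+\delta/n\qquad\text{for all }t\ge1,\tag{16}
$$
$$
\mathbb P\big(\|\sin\Theta(V_2,\tilde V_2)\|_2<c\min(1,h)\big)\le\delta,\tag{17}
$$
*where $h$ is defined in (2).*

*Proof.* Let $\hat P$ be the projector computed by the algorithm, and put $\hat\vartheta=\|\hat P-P_0\|_2$. Apply Theorem 2.1 with some $\epsilon\le\min(\delta/4,1/C_0)$, to be fixed below. Except with probability $\delta/(2n)$, the event $\mathcal E$ holds and $\sqrt sSU=G+E$ with $\|E\|_2\le\epsilon$. In that case
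$$
\sqrt s\,SU\Sigma=(I+EG^\dagger)\,G\Sigma,\qquad \|EG^\dagger\|_2\le C_0\epsilon/\sqrt s\le1/2.
$$

Suppose $th\le c_2$. Apply (9) to the matrix $G\Sigma$ and the sketch $I+EG^\dagger$. By Lemma 4.3, except with further probability $8e^{-t^2}$,
$$
|\hat\vartheta-\vartheta|\le\|\hat P-P\|_2\le\frac{C\epsilon}{\sqrt s\,\chi_{r,r+1}}\le C_3\,\epsilon h,\tag{18}
$$
where $C_3$ does not depend on $\epsilon$.

*Upper bound.* If $2th>c_2$, then (16) is trivial for large $C$. Otherwise use (18) and Lemma 4.2 with $2t$ in place of $t$, and note that $9e^{-4t^2}\le e^{-t^2}$.

*Lower bound for small $h$.* Choose $t_0\ge1$ with $8e^{-t_0^2}\le\delta/4$, and put $h_0=\min(1,c_2/t_0)$. Choose $\eta$ so that the bound in Lemma 4.4 is at most $\delta/4$. Now fix $\epsilon$ with $C_3\epsilon\le\eta/2$, and put $C_*=C_\epsilon$. If $h\le h_0$, then (18) shows that with probability at least $1-\delta$ the matrix $SU$ has full rank and $\hat\vartheta\ge\eta h/2$.

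*Lower bound for large $h$.* If $h>h_0$, choose $\tau>0$ with $h(\Sigma_\tau)=h_0$. Since $h(\Sigma_\tau)\le1/(2\sinh\tau)$, we have $\tau\le C$. Let $\hat\vartheta_\tau$ be the error of the same sketch applied to $U\Sigma_\tau$. By the previous case, it suffices to prove $\hat\vartheta_\tau\le C\hat\vartheta$ whenever $X=SU\Sigma$ has full rank. For this we may assume that $\hat\vartheta$ is below a small constant.

Put
$$
D=e^\tau(I-P_0)+P_0,\qquad \hat D=e^\tau(I-\hat P)+\hat P,\qquad M=\hat D^{-1}D.
$$
Then $\|M^{\pm1}-I\|_2\le(e^\tau-1)\hat\vartheta\le C\tau\hat\vartheta$. The matrix $B=\hat DX^TX\hat D$ has trailing projector $\hat P$, and the ratio of its $(r+1)$st eigenvalue to its $r$th is at most $e^{-2\tau}$. The Gram matrix of $SU\Sigma_\tau$ is $B'=M^TBM$.

Let $(Q_1,L_1)$ hold the $r$ leading eigenpairs of $B$, and $(Q_2',L_2')$ the $k$ trailing eigenpairs of $B'$. Then
$$
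Q_1^TMQ_2'=L_1^{-1}Q_1^TM^{-T}Q_2'L_2',\qquad \|L_1^{-1}\|_2\|L_2'\|_2\le\|M\|_2^2e^{-2\tau}\le e^{-\tau}.
$$
It follows that $(1-e^{-\tau})\|Q_1^TQ_2'\|_2\le C\tau\hat\vartheta$. Hence $\hat\vartheta_\tau\le\hat\vartheta+\|Q_1^TQ_2'\|_2\le C\hat\vartheta$, which proves (17). ∎

### 4.3 Comparison with the worst case

Take $s=2n$. From (2),
$$
\frac1{\sqrt n\,\chi_{r,r+1}}\le h\le\frac1{\sqrt2\,\chi_{r,r+1}}.
$$
The upper end is the order of the a priori bounds in [17]. It is attained when the singular values are constant on each side of the gap. By (17), those bounds then have the right order.

The lower end is attained, up to a constant, by geometric decay $\sigma_{i+1}=e^{-\tau}\sigma_i$, because $\sinh(j\tau)\ge j\sinh\tau$. For every $k$, the error of Algorithm 1 is then of order
$$
\min\Big(1,\frac1{\sqrt n\,\sinh\tau}\Big).
$$
When $e^\tau>4$, this is smaller than the a priori bounds of [17] by a factor of order $\sqrt n$. When $e^\tau\le4$ those bounds give no information, whereas Theorem 4.1 shows that the error is small as soon as $\tau\gg n^{-1/2}$. The lower bound (17) shows that this threshold is the true one for Algorithm 1.
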